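# One Picture for All Temperatures: The Price of Preserving Both Global and Local Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Visualization methods appear to trade global structure against local detail. GLoMAP (Kim and Wang, 2024) tries to obtain both by cooling a temperature in a cross-entropy loss built on shortest-path distances. We determine how well one planar embedding can serve all temperatures. For every finite metric space, if each temperature separately admits normalized loss $M$, then a single embedding has loss at most $(1+o(1))M\log M$ at all temperatures, whatever the sample size. This bound is sharp, including its leading constant, and a near-linear-time algorithm attains it in expectation. If the temperatures are separated by ratios polynomial in $M/\varepsilon$, one embedding is within $\varepsilon$ of the optimum at every one of them. Both results fail without the triangle inequality. Finally, on an $m$-dimensional manifold the optimal loss is $\frac m2\log m+O(m)$, and the same algorithm attains this value at every intermediate scale.

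## 1 Introduction

A two-dimensional plot of a dataset is read at several scales. An analyst looks at the arrangement of the large groups, then at their subgroups, and finally at the neighbors of single points. Isomap (Tenenbaum et al., 2000) is designed for the first reading, while t-SNE (van der Maaten and Hinton, 2008) and UMAP (McInnes et al., 2018) are designed for the last. Many methods aim at both, and benchmarks describe them by a trade-off curve (Wang et al., 2021; Kury et al., 2026). A benchmark cannot tell whether that curve reflects the methods or a limit on all planar embeddings.

Kim and Wang (2024) asked whether one algorithm can capture both kinds of structure, and their method GLoMAP makes the question precise. It computes one shortest-path metric $d$ and uses the affinities $e^{-d_{ij}/\tau}$ in a UMAP-type loss. A high temperature $\tau$ asks for global structure and a low temperature asks for local detail. The optimizer lowers $\tau$, with the aim of adding detail without undoing the earlier layout. The authors observed such a progression, and reported that it did not occur with local distances alone.

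For this aim to be attainable, the losses at different temperatures must have a common good embedding. We measure how far that is true. An embedding may be magnified to suit each temperature, as a reader zooms into a plot, but its points may not be moved.

We prove four results.

1. If every temperature has its own embedding with loss at most $M$, then one embedding has loss at most $(1+o(1))M\log M$ at all temperatures. A coarse-to-fine algorithm attains this bound in expectation without computing all shortest paths (Theorem 1).
2. Optimal embeddings for any number of well-separated temperatures can be spliced into one, at an arbitrarily small additive cost. The separation required depends on $M$ and the accuracy, but not on the sample size (Theorem 2).
3. The factor $\log M$ and its constant are optimal, and polynomial separation is necessary. Without the triangle inequality, each temperature can be easy while no single embedding does appreciably better than noise (Theorem 3).
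4. On an $m$-dimensional manifold, the best loss at a single temperature is $\frac m2\log m+O(m)$. Serving all intermediate scales costs nothing to leading order in $m$ (Theorem 4).

These results concern the GLoMAP objective and the constructions given here. They do not assert that stochastic gradient descent finds such embeddings.

Section 2 reviews earlier work. Section 3 gives the constructions, Section 4 states the theorems, and Section 5 concludes. All proofs are in the Appendix.

## 2 Background and Related Work

Let $I=\{1,\dots,n\}$, $n\ge2$, index the data, and let $d$ be a finite-valued metric on $I$. A *picture* is a family $Z=(z_i)_{i\in I}$ in $\mathbb R^2$. Pairs $(i,j)$ are ordered, $B(i,r)$ is a closed ball of $d$, and $\log^+=\max\{\log,0\}$.

### 2.1 The GLoMAP objective

GLoMAP takes $d$ to be the shortest-path metric of a $K$-nearest-neighbor graph with locally rescaled edges. We assume that this graph is connected. Put

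$$\mu^\tau_{ij}=e^{-d_{ij}/\tau},\qquad \phi(z)=\log(1+|z|^{2b}),\qquad \psi(z)=\log(1+|z|^{-2b}).$$

The loss of Kim and Wang is

$$\mathcal L_\tau(Z)=\sum_{i\ne j}\Big[\mu^\tau_{ij}\,\phi(z_i-z_j)+\lambda(1-\mu^\tau_{ij})\,\psi(z_i-z_j)\Big].$$

Their kernel $(1+a|z|^{2b})^{-1}$ has a further parameter $a$, which is a magnification of $Z$. We fix $0<b<1$ and $\lambda>0$, which covers the defaults $b=0.8951$ and $\lambda=1$. The letter $C$ denotes constants depending only on $b$ and $\lambda$.

### 2.2 Methods that combine scales

Global structure has been added to neighbor embeddings through initialization (Kobak and Linderman, 2021), mid-range pairs (Wang et al., 2021), multi-scale affinities (Lee et al., 2015), and regularization toward PCA (Kury et al., 2026). Closer to our constructions, Sarfraz et al. (2022) draw a cluster hierarchy, and Coda et al. (2025) embed clusters separately and then arrange them.

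Existing theory treats cluster recovery (Arora et al., 2018), continuum limits (Calder et al., 2026), and obstructions to faithful embedding (Snoeck et al., 2025; Li and Mossel, 2026). We know of no earlier result that compares one picture with the optimal pictures at several scales.

### 2.3 Hierarchical partitions

Combining scales is a classical problem in metric embedding, where it is solved by using additional coordinates (Assouad, 1983; Krauthgamer et al., 2005). A plot has only two. In clustering, Dasgupta and Long (2005) showed that one hierarchy can be competitive at every resolution. Our question is the analogue for visualization.

We use random hierarchies in the manner of Bartal (1996) and Fakcharoenphol et al. (2004). A *CKR partition at scale $\Delta$* (Calinescu et al., 2001) draws a radius $R$ uniformly from $[\Delta/4,\Delta/2]$ and a uniform ordering of $I$. It assigns each point to the first point within distance $R$. Its cells have diameter at most $\Delta$. The padding estimate of Mendel and Naor (2007), stated as Lemma 2.1 in Mendel and Schwob (2009), gives

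$$\Pr(i,j\text{ are separated})\le \frac{16\,d_{ij}}{\Delta}\log\frac{|B(i,\Delta)|}{|B(i,\Delta/8)|}\qquad\text{if } d_{ij}\le\Delta/8. \tag{1}$$

On a graph with $E$ edges, such a partition can be sampled in expected time $O(E\log n+n\log^2n)$ (Mendel and Schwob, 2009, Theorem 1).

## 3 Methodology

### 3.1 Scoring a picture at every temperature

Let $W_\tau=\sum_{i,j}\mu^\tau_{ij}$, including the diagonal. Let $P_\tau=\mu^\tau/W_\tau$ be the resulting probability on pairs, with expectation $E_\tau$. Define

$$\ell_\tau(Z)=\inf_{s>0}\frac{\mathcal L_\tau(sZ)}{W_\tau},\qquad \mathrm{opt}_\tau=\inf_Z\ell_\tau(Z),\qquad M=\max\Big\{3,\ \sup_{\tau>0}\mathrm{opt}_\tau\Big\}.$$

Thus $\ell_\tau$ is the loss per unit of affinity, and $M$ measures the hardest single temperature. Independent uniform points in a disc, magnified by $n^{1/2b}$, have expected normalized loss at most $\log n+C$. Hence $M\le\log n+C$.

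We also use

$$m_\tau=E_\tau[d_{ij}/\tau]=\frac{\mathrm d\log W_\tau}{\mathrm d\log\tau},\qquad \bar m=\max\Big\{3,\ \sup_\tau m_\tau\Big\}.$$

This is a smoothed correlation dimension (Grassberger and Procaccia, 1983). Let $N(\Delta)$ count the pairs with $d_{ij}\le\Delta$. For $T\ge\tau$,

$$N(\Delta)\le e^{\Delta/T}W_T\le e^{\Delta/T}(T/\tau)^{\bar m}W_\tau. \tag{2}$$

For a partition $\mathcal P$, write $\|\mathcal P\|=\sum_{S\in\mathcal P}|S|^2$. For a picture, let $\Pi_{ij}$ be the number of pairs $(i',j')$ with $|z_{i'}-z_{j'}|\le|z_i-z_j|$.

**Proposition 1.** *The following hold for every picture and temperature, even if $d$ is only a symmetric $[0,\infty]$-valued dissimilarity with zero diagonal.*

*(a) $\ell_\tau(Z)\ge m_\tau-C$. In particular, $\bar m\le M+C$.*

*(b) $\ell_\tau(Z)\ge E_\tau\log^+(\Pi_{ij}/W_\tau)-C$.*

*(c) If some pair has $\Pi_{ij}\le\Gamma$, there are four partitions with $\|\mathcal P\|\le9\Gamma$ such that every such pair lies in a cell of one of them.*

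**Proof.** See Section S1.1.

Part (b) gives the loss a meaning that does not involve magnification. There are effectively $W_\tau$ similar pairs, and a small loss forces them to rank among the closest pairs of the picture.

### 3.2 A progressive picture

A *hierarchy* is a sequence of partitions $(\mathcal P_k)_{k\in\mathbb Z}$ in which $\mathcal P_k$ refines $\mathcal P_{k+1}$, has cells of diameter at most $2^k$, and equals $\{I\}$ for large $k$. Let $\kappa=\kappa(i,j)$ be the first level at which $i$ and $j$ share a cell, with $2^{\kappa(i,i)}=0$. Below, every vector $\xi$ is drawn independently and uniformly from the unit disc.

> **Algorithm 1 (Progressive picture)**
>
> 1. Take the least $k$ with $2^k\ge2\max_jd_{1j}$. Set $\mathcal P_k=\{I\}$ and all $z_i=0$.
> 2. Set $R_k=2^k\|\mathcal P_k\|$.
> 3. Intersect $\mathcal P_k$ with a new CKR partition at scale $2^{k-1}$ to obtain $\mathcal P_{k-1}$.
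> 4. Move each cell $S\in\mathcal P_{k-1}$ by $R_k^{1/2b}\xi_{k,S}$.
> 5. Decrease $k$ by one. Return to step 2 unless all cells are singletons.

The algorithm uses neither a temperature nor a dimension. The step lengths are chosen so that, after a suitable magnification, the repulsion is $O(W_\tau)$ at every temperature.

**Proposition 2.** *Apply steps 2 and 4 to any fixed hierarchy. The vectors $\xi$ can be chosen so that, simultaneously for all $\tau>0$,*

$$\ell_\tau(Z)\le E_\tau\log\Big(1+\frac{2^\kappa N(2^\kappa)}{\tau W_\tau}\Big)+C. \tag{3}$$

*With random $\xi$, the bound holds in expectation for each $\tau$.*

**Proof.** See Section S1.2.

### 3.3 Splicing given pictures

Algorithm 1 places cells at random, so it does not aim at exact optimality. For that purpose we place the cells according to pictures optimized separately for each temperature.

> **Algorithm 2 (Splicing)**
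>
> **Input:** a hierarchy, temperatures $\tau_l$ with $\tau_{l+1}\ge\Lambda\tau_l$, pictures $Z^l$, and a number $D$.
>
> For each $l$:
>
> 1. Let $\mathcal F_l=\mathcal P_k$ for the largest $k$ with $2^k\le\tau_l/\sqrt\Lambda$.
> 2. Choose an independent uniform representative in each cell of $\mathcal F_l$. Let $y_i$ be the position in $Z^l$ of the representative of $i$.
> 3. Draw a uniformly shifted grid of side $D$. Let $\square_i$ be the square containing $y_i$, with center $c_i$.
> 4. Set $G^l_i=y_i-c_i+D\,\xi_{\square_i}+D^{-1}\xi_{\mathcal F_l(i)}$.
>
> **Output:** $z_i=\sum_lA^lG^l_i$, where $A=D^{4/b}$.

The triangle inequality ensures that passing to representatives barely changes the affinities at temperature $\tau_l$. The grid bounds the size of each layer, so that it cannot disturb the coarser ones.

## 4 Theoretical Analysis

### 4.1 All temperatures at once

The first step is a hierarchy that respects every $P_\tau$. Put $L=\bar m^2\log\bar m$.

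**Proposition 3.** *Every finite metric space has a hierarchy such that*

$$P_\tau(\kappa>k)\le C\,(L\tau/2^k)^{1/2}\qquad\text{for all }\tau>0,\ k\in\mathbb Z. \tag{4}$$

*The hierarchy of Algorithm 1 satisfies (4) in expectation.*

**Proof.** See Section S1.3.

There are two difficulties. The quantity $\bar m$ controls only an average growth rate, and different temperatures may weight different parts of the data. Also, a direct union bound over temperatures loses a factor $\bar m$, which would spoil the leading constant in the next theorem.

**Theorem 1.** *Let $d$ be any finite metric.*

*(a) There is one picture $Z$ with*

$$\sup_{\tau>0}\ell_\tau(Z)\le M\log M+M\log\log M+CM.$$

*(b) The output of Algorithm 1 satisfies the same bound for $\sup_\tau\mathbb E\,\ell_\tau(Z)$. If $d$ is the path metric of a graph with $O(nK)$ edges, its expected running time is $O(n(K+\log n)\log n\,\log(2\Phi))$, where $\Phi$ is the ratio of the largest to the smallest positive distance.*

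*Both bounds also hold with $\bar m$ in place of $M$.*

**Proof.** See Section S1.4.

Together with Proposition 1(a), this makes three properties of a family of datasets equivalent:

- Each temperature can be drawn with uniformly bounded loss.
- One picture has uniformly bounded loss at all temperatures.
- The correlation dimension $\bar m$ is uniformly bounded.

### 4.2 Separated temperatures

Theorem 1 compares a picture with the hardest temperature. For separated temperatures, one picture can match the optimum of each.

**Theorem 2.** *Let $d$ be any finite metric, let $\Lambda\ge2$, and let $\tau_1<\dots<\tau_J$ satisfy $\tau_{l+1}\ge\Lambda\tau_l$. There is one picture $Z$ with*

$$\ell_{\tau_l}(Z)\le\mathrm{opt}_{\tau_l}+CM^3\Lambda^{-1/8}\qquad\text{for every }l.$$

**Proof.** See Section S1.5.

The error depends on neither $n$ nor $J$, and we have not optimized its exponents. With $J=2$, the theorem says that a global and a local objective cease to compete once their scales are far enough apart.

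### 4.3 Sharpness and the role of the triangle inequality

**Theorem 3.** *For every $\varepsilon>0$ there are an integer $J$ and a number $\gamma>0$ with the following properties.*

*(a) There are finite metric spaces with arbitrarily large $M$, and temperatures with $\tau_{l+1}\ge M^\gamma\tau_l$, such that every picture satisfies*

$$\frac1J\sum_{l=1}^J\ell_{\tau_l}(Z)\ge(1-\varepsilon)M\log M.$$

*(b) There are symmetric $[0,\infty]$-valued dissimilarities with $M\le C$ and arbitrarily large $n$, and arbitrarily widely separated temperatures, such that every picture satisfies*

$$\frac1J\sum_{l=1}^J\ell_{\tau_l}(Z)\ge(1-\varepsilon)\log n.$$

**Proof.** See Section S1.6.

By part (a), the worst-case price of using one picture is a factor $(1+o(1))\log M$. The lower bound is on an average, so it also applies to random pictures. It further shows that the separation in Theorem 2 must be polynomial in $M$.

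**Remark 1.** The dissimilarity in part (b) consists of the edge lengths of a graph, with $\infty$ elsewhere. This is the form of GLoMAP's local distance before its shortest-path step. Taking shortest paths does not make such data easy. It ensures that any serious conflict between scales already appears as a large loss at one scale.

### 4.4 Data on a manifold

**Theorem 4.** *Let $\mathcal M$ be a smooth, closed, connected submanifold of Euclidean space, of dimension $m\ge3$. Let $d$ be the geodesic distance between $n$ independent uniform samples, and let $Z$ be the output of Algorithm 1. Almost surely, for every sequence with $\tau_n\to0$ and $n\tau_n^m/\log n\to\infty$,*

$$\frac m2\log m-Cm\ \le\ \liminf_n\mathrm{opt}_{\tau_n}\ \le\ \limsup_n\mathbb E\,\ell_{\tau_n}(Z)\ \le\ \frac m2\log m+Cm.$$

*The expectation is over the algorithm, and $C$ depends on neither $m$ nor $\mathcal M$.*

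**Proof.** See Section S1.7.

The lower bound quantifies the crowding problem. On geometric average, every planar picture inflates the ranks of similar pairs by a factor $m^{m/2}e^{-O(m)}$. The underlying factor $\sqrt m$ per dimension is the one found by Charikar et al. (1998) for random partitions of Euclidean space.

**Remark 2.** For $\lambda=1$, one may subtract the entropy of the affinities and use a Kullback–Leibler divergence. This lowers $\ell_\tau$ by a number in $[m_\tau,m_\tau+1]$ that does not depend on $Z$. With $M$ defined as above, all four theorems remain true for the divergence.

## 5 Conclusion

For the GLoMAP objective, the conflict between global and local structure costs a factor $\log M$ in the worst case. It vanishes between well-separated scales, and it is of lower order on high-dimensional manifolds. The triangle inequality, supplied by GLoMAP's shortest-path step, is essential to these conclusions.

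The results have limits. Our pictures may need strong magnification, and they have gaps that need not correspond to clusters in the data. The examples in Theorem 3 are abstract, and we have not realized them by GLoMAP's preprocessing of Euclidean data. Theorem 4 uses exact geodesic distances. It remains open whether tempered gradient descent has comparable guarantees, and whether a fixed manifold admits one picture that is asymptotically optimal at all temperatures.

# Appendix

## S1 Proofs of Theorems and Propositions

### S1.1 Proof of Proposition 1

Fix a magnification and drop $\tau$ from the notation. Put $q_{ij}=(1+|z_i-z_j|^{2b})^{-1}$, so that $\phi=\log(1/q)$ and $\psi=-\log(1-q)\ge q$. Every pair, including a diagonal one, contributes at least

$$\mu\log(1/q)+\lambda q-\lambda\mu. \tag{S1}$$

(a) Minimizing (S1) over $q>0$ gives $\mu\log(1/\mu)-(\lambda-1-\log\lambda)\mu$. Sum over pairs.

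(b) Let $Q=\sum q_{ij}$. Since $q_{ij}\le\min\{1,Q/\Pi_{ij}\}$, we have

$$\log(1/q_{ij})\ge\log^+(\Pi_{ij}/W)-\log^+(Q/W).$$

Sum (S1), and use $\lambda(x-1)-\log^+x\ge-C$ at $x=Q/W$.

(c) Let $t$ be the largest picture distance among these pairs. At most $\Gamma$ pairs are within distance $t$. If $t=0$, group coincident points. Otherwise take the four grids of side $2t$ with shifts in $\{0,t\}^2$. Any pair within distance $t$ shares a square of one grid. Each square splits into nine squares of diameter less than $t$, so Cauchy–Schwarz gives $\|\mathcal P\|\le9\Gamma$. ∎

### S1.2 Proof of Proposition 2

Since $b<1$, a uniform point $\xi$ of the unit disc satisfies

$$\sup_{v\in\mathbb R^2}\mathbb E|\xi-v|^{-2b}=(1-b)^{-1}. \tag{S2}$$

**Lemma S1.** *Let $(\mathcal P_k)$ be a finite nested sequence of partitions, from singletons to $\{I\}$, and let $R_{k+1}\ge2R_k>0$. Put $z_i=\sum_kR_k^{1/2b}\xi_{k,\mathcal P_{k-1}(i)}$. Then $|z_i-z_j|^{2b}\le CR_{\kappa(i,j)}$ for $i\ne j$. For each $k$, the average of $|z_i-z_j|^{-2b}$ over pairs with $\kappa=k$ has expectation at most $C/R_k$. The vectors can be chosen so that all these averages are at most $C/R_k$.*

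**Proof.** In $z_i-z_j$, the terms above level $\kappa$ cancel, and the others are bounded by a geometric series. At level $\kappa$ the two points receive independent vectors. Thus (S2) bounds the expectation conditionally on the lower levels. Choose the levels from the bottom up, making each average no larger than its conditional expectation. ∎

Apply the lemma with $R_k=2^kN_k$, where $N_k=\|\mathcal P_k\|\le N(2^k)$. Magnify by $(\tau W_\tau)^{-1/2b}$. The first bound of the lemma shows that the attraction, divided by $W_\tau$, is at most the right side of (3).

For the repulsion, put $y=2^k/\tau$. There are at most $N_k$ pairs with $\kappa=k$, and each has $1-\mu^\tau_{ij}\le\min\{1,y\}$. By Jensen's inequality they contribute at most

$$\lambda\min\{1,y\}\,N_k\log\Big(1+\frac{CW_\tau}{yN_k}\Big).$$

For $y\ge1$ this is at most $CW_\tau/y$. For $y<1$ we have $N_k\le eW_\tau$. Since $t\log(1+c/t)$ increases in $t$, the contribution is then at most $CW_\tau\,y\log(1+C/y)$. The sum over $k$ is at most $CW_\tau$.

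For random vectors, include their expectation in the same use of Jensen's inequality. ∎

### S1.3 Proof of Proposition 3

**Step 1: one random partition.** Let $p_{ij}$ be the probability that a CKR partition at scale $\Delta$ separates $i$ and $j$. We claim that

$$E_\tau[p_{ij}]\le Cx^{-3/4},\qquad x=\Delta/(L\tau). \tag{S3}$$

We may assume $x\ge1$. Pairs with $d_{ij}>\Delta/8$ have $P_\tau$-mass at most $8\bar m\tau/\Delta$. For the others, put

$$u_i=\sum_{j\in B(i,\Delta/8)}\mu^\tau_{ij}\,d_{ij}/\tau.$$

Then $u_i\le|B(i,\Delta/8)|$ and $\sum_iu_i\le\bar mW_\tau$. Let $\theta=\bar m\log(e\Delta/(\bar m\tau))$. By (2) with $T=\Delta/\bar m$, we have $N(\Delta)\le e^\theta W_\tau$. By (1) and the inequality $u\log(v/u)\le u\theta+ve^{-\theta}$, these pairs contribute at most

$$\frac{16\tau}{\Delta W_\tau}\sum_iu_i\log\frac{|B(i,\Delta)|}{u_i}\le\frac{16\tau}{\Delta}(\bar m\theta+1)\le\frac{C(1+\log x)}{x}.$$

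This proves (S3). Summing over the scales $2^{k'}\ge2^k$ proves the assertion about Algorithm 1.

**Step 2: one partition for all temperatures.** We construct a partition, with cells of diameter at most $8\Delta$, that separates $P_\tau$-mass at most $C(L\tau/\Delta)^{1/2}$ for every $\tau$.

For integers $a\ge0$, put $x_a=e^{a/\bar m}$, $\tau_a=\Delta/(Lx_a)$ and $\nu_a=P_{\tau_a}$. If $\tau_{a+1}\le\tau\le\tau_a$, then $P_\tau\le e\,\nu_a$. For $\tau>\tau_0$ the claim is trivial. It therefore suffices to separate $\nu_a$-mass at most $Cx_a^{-1/2}$ for each $a$.

Call $a$ *near* if $x_a\le\bar m^4$. There are $n_0\le4\bar m\log\bar m+1$ near indices. Put $\beta=\bar m^{-3}$, and call $i$ *heavy* if $\nu_a(B(i,\Delta)\times I)>\beta$ for some near $a$.

*First stage.* Take a maximal set $H$ of heavy points at mutual distances greater than $2\Delta$. Their $\Delta$-balls are disjoint, so $|H|\le n_0/\beta$. Draw $R$ uniformly from $[2\Delta,4\Delta]$. Remove the balls $B(c,R)$, $c\in H$, in random order, making the newly removed points a cell each time. This removes every heavy point.

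Order the centers by their distance from a given pair. The $s$-th center can be the first to meet the pair, and split it, only if it precedes the $s-1$ closer centers and $R$ falls in an interval of length at most $d_{ij}$. Summing $d_{ij}/(2s\Delta)$ over $s$ bounds the separation probability by $Cd_{ij}\log\bar m/\Delta$. Hence the $\nu_a$-mass $c_a$ separated in this stage satisfies

$$\mathbb E\,c_a\le C/(\bar mx_a).$$

*Second stage.* We use the rounding process of Kleinberg and Tardos (2002). At time $t=1,2,\dots$, draw a new CKR partition of $I$ at scale $\Delta$ and a uniform point of $I$. Let $S_t$ be the possibly empty cell assigned to that point. Remove the remaining points of $S_t$ as a new cell. The process ends almost surely. Each point lies in $S_t$ with probability $1/n$, and exactly one of $i,j$ does so with probability $2p_{ij}/n$.

Fix $a$, and call a pair *alive* while both its points remain. Let $X_t$ be the $\nu_a$-mass of alive pairs split by $S_t$, and put

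$$Y_t=\sum_{(i,j)\text{ alive},\ i\in S_t}2p_{ij}\,\nu_a(i,j).$$

Given the past, $X_t$ and $Y_t$ have the same mean. Each pair contributes to at most one $Y_t$, so $\sum_tY_t\le2E_{\tau_a}[p_{ij}]$. By (S3), the mass $c'_a=\sum_tX_t$ separated in this stage has mean at most $Cx_a^{-3/4}$. Consequently

$$\mathbb E\Big[\sum_ax_a^{1/2}c_a+\sum_{a\text{ not near}}x_a^{1/2}c'_a\Big]\le C.$$

With probability at least $1/2$, the bracket is at most $2C$.

Now let $a$ be near. No remaining point is heavy, so $0\le X_t,Y_t\le2\beta$. For $U=(X_t-2Y_t)/(10\beta)$ we have

$$e^U\le1+U+U^2,\qquad U^2\le\frac{X_t+4Y_t}{50\beta}.$$

Hence $e^U$ has conditional mean at most one. Markov's inequality for the resulting supermartingale shows that, with probability at least $1-1/(4n_0)$,

$$c'_a\le4E_{\tau_a}[p_{ij}]+10\beta\log(4n_0)\le Cx_a^{-1/2}.$$

All these events hold together with positive probability, which gives the required partition.

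**Step 3: nesting.** For each $k$ with $2^k$ below the diameter, apply Step 2 with $\Delta=2^{k-3}$. For larger $k$ use $\{I\}$. Let $\mathcal P_k$ be the common refinement of the partitions at levels $k'\ge k$. Summing a geometric series gives (4). ∎

### S1.4 Proof of Theorem 1

By (2) with $T=\max\{\tau,\Delta/\bar m\}$,

$$\log\Big(1+\frac{\Delta N(\Delta)}{\tau W_\tau}\Big)\le C\bar m+(\bar m+1)\log^+\frac{\Delta}{\bar m\tau}.$$

By (4), $E_\tau\log^+(2^\kappa/(L\tau))\le C$. Proposition 2 therefore gives

$$\ell_\tau(Z)\le\bar m\log(\bar m\log\bar m)+C\bar m.$$

This holds simultaneously for all $\tau$ for the hierarchy of Proposition 3, and in expectation for Algorithm 1. Now use $\bar m\le M+C$.

The algorithm makes one Dijkstra run and then $O(\log 2\Phi)$ rounds. The cost of a round is dominated by sampling one CKR partition. ∎

### S1.5 Proof of Theorem 2

Insert further temperatures so that $(\tau_l)_{l\in\mathbb Z}$ has all consecutive ratios in $[\Lambda,\Lambda^2]$. Use the hierarchy of Proposition 3, and choose pictures with

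$$\mathcal L_{\tau_l}(Z^l)\le(\mathrm{opt}_{\tau_l}+\Lambda^{-1})W_{\tau_l}.$$

Set $\log D=C_1M\Lambda^{1/8}$, with $C_1=C_1(b,\lambda)$ large enough that $D\ge100$ and $\Lambda^{2\bar m}\le D^b$. Write $\varepsilon=M^3\Lambda^{-1/8}$.

**Layers.** Say that a pair is in *layer $l$* if $\mathcal F_l$ separates it and $\mathcal F_{l+1}$ does not. Run Algorithm 2 over a finite interval of indices containing all nonempty layers. Fix $l$, and write $W=W_{\tau_l}$ and $\mu=\mu^{\tau_l}$. Equations (2) and (4) give three facts.

- **(F1)** For $p\ge1$, layer $l+p$ has $P_{\tau_l}$-mass at most $CM^2\Lambda^{-p/4}$.
- **(F2)** For $p\ge0$, layer $l+p$ has at most $N(\Lambda^{2p+2}\tau_l)\le eD^{(p+1)b}W$ pairs.
- **(F3)** For $p\ge1$, pairs in layer $l-p$ have $d_{ij}\le\Lambda^{-p/2}\tau_l$. There are at most $eW$ such pairs altogether.

Each $G^l$ is constant on the cells of $\mathcal F_l$ and bounded by $2D$. For a pair in layer $l$, we can therefore write

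$$z_i-z_j=A^l\zeta,\qquad \zeta=G^l_i-G^l_j+e_{ij},\qquad |e_{ij}|\le1/D,\qquad|\zeta|\le5D,$$

where $e_{ij}$ depends only on the lower layers.

**One pair in layer $l$.** Condition on the lower layers and the representatives. Put $y=y_i-y_j$ and $\eta=C/\log D$. We claim that

$$\mathbb E|\zeta|^{-2b}\le CD^{2b},\qquad \mathbb E\phi(\zeta)\le(1+\eta)\phi(y)+\eta,\qquad \mathbb E\psi(\zeta)\le(1+\eta)\psi(y)+CD^{-2b}. \tag{S4}$$

The first bound follows from (S2) and the term $D^{-1}\xi$, even conditionally on the grid. With $|\zeta|\le5D$, it shows that $\mathbb E\phi(\zeta)$ and $\mathbb E\psi(\zeta)$ are at most $C\log D$.

For the second bound, suppose first that the two points share a square. Then $|\zeta-y|\le3/D$. The derivative of $\log(1+r^{2b})$ is at most $2br^{b-1}$, so $\phi(\zeta)\le\phi(y)+CD^{-b}$.

The squares differ with probability at most $\min\{1,2|y|/D\}$. In that case $\phi(\zeta)-\phi(y)\le2\log^+(5D/|y|)$. The product of these two bounds is at most $CD^{-1/4}$ if $|y|\le\sqrt D$. Otherwise it is at most $C\le\eta\phi(y)$.

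For the third bound, different squares give $\mathbb E\psi(\zeta)\le CD^{-2b}$, by (S2) and the term $D\xi$. Suppose the points share a square.

- If $|y|\ge D^{-1/2}$, then $|\zeta|\ge(1-3D^{-1/2})|y|$, so $\psi(\zeta)\le(1+\eta)\psi(y)$.
- If $|y|<D^{-1/2}$, then $\mathbb E|\zeta|^{-2b}\le C|y|^{-2b}$. This follows from $|\zeta|\ge|y|/2$ when $|y|\ge6/D$, and from the first bound otherwise. Jensen's inequality gives $\mathbb E\psi(\zeta)\le\psi(y)+C\le(1+\eta)\psi(y)$.

This proves (S4).

**The whole layer.** Layer $l$ is a union of products $F\times F'$ of distinct cells of $\mathcal F_l$. The representative pair $(i',j')$ is uniform on $F\times F'$. By the triangle inequality, every $(i,j)\in F\times F'$ satisfies

$$|\mu_{ij}-\mu_{i'j'}|\le C\Lambda^{-1/2}\mu_{i'j'}.$$

Let $H_l$ be the contribution of layer $l$ to $\mathcal L_{\tau_l}(A^{-l}Z)/W$. Replace $\mu_{ij}$ by $\mu_{i'j'}$, apply (S4), and average over the representatives. With (F2), this gives

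$$\mathbb EH_l\le(1+\eta)\frac{\mathcal L_{\tau_l}(Z^l)}{W}+\eta+CD^{-b}+C\Lambda^{-1/2}\log D\le\mathrm{opt}_{\tau_l}+C\varepsilon.$$

Let $H'_l$ be the average of $|\zeta|^{-2b}$ over the layer, or zero if the layer is empty. Then also $\mathbb E[H_l+D^{-3}H'_l]\le\mathrm{opt}_{\tau_l}+C\varepsilon$, whatever the lower layers are. Fix the layers from the bottom up, making this sum no larger than its conditional mean. For every $l$ we obtain

$$H_l\le\mathrm{opt}_{\tau_l}+C\varepsilon,\qquad H'_l\le CM^3D^3\le CD^4.$$

**The other layers.** In $A^{-l}Z$, a pair in layer $l\pm p$ has displacement $A^{\pm p}\zeta$, and $A^{2b}=D^8$. By (F1)–(F3) and Jensen's inequality, the contributions to $\mathcal L_{\tau_l}/W$ are bounded as follows.

| | Attraction | Repulsion |
|---|---|---|
| Layers above $l$ | $C\sum_{p\ge1}M^2\Lambda^{-p/4}\,p\log D$ | $C\sum_{p\ge1}D^{(p+1)b+4-8p}$ |
| Layers below $l$ | $C(5D/A)^{2b}$ | $C\sum_{p\ge1}\Lambda^{-p/2}\log(1+CD^{8p+4})$ |

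Each entry is at most $C\varepsilon$. ∎

### S1.6 Proof of Theorem 3

We assign one perfect matching to each of $J$ temperatures. Each matching is easy to draw, but their union is an expander. We take $\varepsilon$ small and lose constant multiples of it, which suffices after renaming.

**Step 1: an upper bound at one temperature.** Let $u$ be a $[0,\infty]$-valued pseudo-ultrametric on $I$, and put $\bar u=\min\{u/\tau,\log n\}$. Apply Lemma S1 with $R_k=e^k$, with singletons at level $-1$, and with the classes of $\{\bar u\le k\}$ at level $k\ge0$. Since $n\le W_\tau$, for any dissimilarity we obtain

$$W_\tau\,\mathrm{opt}_\tau\le\sum_{i,j}\mu^\tau_{ij}\min\{u_{ij}/\tau,\log n\}+CW_\tau+C\sum_{i,j}e^{-u_{ij}/\tau}. \tag{S5}$$

**Step 2: towers.** Fix an integer $m\ge1$. Put $r_0=0$ and $r_k=2^{k/m}$ for $k\ge1$. The *level* of two binary strings is the highest coordinate where they differ, or zero if they agree. A *tower of height $h$ and scale $\rho$* is $\{0,1\}^h$ with distance $\rho r_k$ at level $k$. This is an ultrametric.

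The size of a ball of radius $t$ lies between $\frac12\bar N(t)$ and $\bar N(t)$, where

$$\bar N(t)=\min\{2^h,\max\{1,(t/\rho)^m\}\}.$$

The row sum of the affinities is $w(\tau)=\int_0^\infty|B(x,\tau t)|e^{-t}\,dt$. Hence, for $c\geq1$,

$$w(\tau)\le1+m!\,(\tau/\rho)^m,\qquad w(c\tau)\le2c^mw(\tau). \tag{S6}$$

Jensen's inequality gives $w(c\tau)/w(\tau)\ge e^{(1-1/c)m_\tau}$. Taking $c=1+m^{-1/2}$ shows that every tower satisfies

$$m_\tau\le m+3\sqrt m\qquad\text{for all }\tau. \tag{S7}$$

**Step 3: the graph.** Let $J=\lceil4/\varepsilon^2\rceil$. Marcus et al. (2018) prove that, for every even number of vertices, there is a $J$-regular bipartite multigraph with second eigenvalue at most $2\sqrt{J-1}$. Take such a graph on a set $V$, and split it into perfect matchings $\sigma_1,\dots,\sigma_J$. The eigenvalue bound gives

$$\frac1J\sum_l|U\cap\sigma_lU|\le2\varepsilon|U|\qquad\text{whenever }|U|\le\varepsilon|V|. \tag{S8}$$

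Take an integer $g\ge4m$. Let $\mathsf T$ be the tower of height $h=4g(J+1)$ and scale one, with row sum $w(\tau)$. *Window $l$* consists of the levels within $g$ of $k_l=4gl$. Put $\tau_l=r_{k_l}/m$.

Let $X=V\times\mathsf T$. For strings $x,y$ of level $k\ge1$, join $(v,x)$ by an edge of length $r_k$ to

- $(\sigma_lv,y)$, if $k$ lies in window $l$;
- $(v,y)$, if $k$ lies in no window.

Let $\delta$ be the edge length, with $\delta=0$ on the diagonal and $\delta=\infty$ for other pairs.

In each row of $e^{-\delta/\tau}$, level $k\ge1$ has mass $\omega_k=2^{k-1}e^{-r_k/\tau}$, and the row sum is $w(\tau)$. Put $k^*=m\log_2(m\tau)$. Since $\log2\le m(2^{1/m}-1)\le1$,

$$\frac{\omega_{k+1}}{\omega_k}\le\frac12\quad(k\ge k^*+m),\qquad \frac{\omega_{k+1}}{\omega_k}\ge\frac32\quad(k\le k^*-2m).$$

Put $\eta=(2/3)^{g/2}$. Comparing each level with the one $g-2m$ steps closer to $k^*$ gives two conclusions.

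- At any temperature, all windows except the one whose center is nearest $k^*$ carry at most a fraction $2\eta$ of the mass.
- At $\tau_l$, window $l$ carries at least a fraction $1-3\eta$. Here the diagonal is controlled by $\omega_{k_l}\ge2^{4g-1}e^{-m}$.

Given $\tau$, let $l$ be the nearest window. Define $u((v,x),(v',y))$ as the tower distance of $x,y$ if $v'\in\{v,\sigma_lv\}$, and as $\infty$ otherwise. This pseudo-ultrametric equals $\delta$ on all edges outside the other windows. By (S7),

$$\sum e^{-\delta/\tau}\min\{u/\tau,\log n\}\le|X|w(\tau)\,(m+3\sqrt m+2\eta\log n),\qquad \sum e^{-u/\tau}=2|X|w(\tau). \tag{S9}$$

**Step 4: the conflict.** Let $\nu_l$ be $e^{-\delta/\tau_l}$ restricted to window $l$ and normalized, and let $\nu=J^{-1}\sum_l\nu_l$. Under $\nu_l$, the coordinate $v$ is uniform and independent of $(x,y)$, and both $x$ and $y$ are uniform.

For $S\subseteq X$, let $f(v)$ be the fraction of the fiber over $v$ that lies in $S$. Then

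$$\nu_l(S\times S)\le\frac1{|V|}\sum_v\min\{f(v),f(\sigma_lv)\}.$$

If $|S|\le\varepsilon|V|$, integrating (S8) over the level sets of $f$ gives $\nu(S\times S)\le2\varepsilon|S|/|X|$.

In a partition with $\|\mathcal P\|\le\varepsilon^2|X||V|$, the cells larger than $\varepsilon|V|$ contain at most $\varepsilon|X|$ points. Such a partition therefore keeps together $\nu$-mass at most $3\varepsilon$. By Proposition 1(c), every picture of a set containing $X$ satisfies

$$\nu\big(\Pi_{ij}\le\varepsilon^2|X||V|/9\big)\le12\varepsilon.$$

Suppose that $P_{\tau_l}$ is within $o(1)$ of $\nu_l$ in total variation, and that $W_{\tau_l}\le2|X||\mathsf T|$, for each $l$. Proposition 1(b) then gives

$$\frac1J\sum_l\ell_{\tau_l}(Z)\ge(1-12\varepsilon-o(1))\log\frac{\varepsilon^2|V|}{18|\mathsf T|}-C. \tag{S10}$$

**Step 5: part (b).** Use $\delta$ on $X$, with $m=1$, $|V|=2^{g^2}$ and $g\to\infty$. Then $\eta\log n\to0$, so (S5) and (S9) give $M\le C$. The hypotheses of (S10) hold by Step 3, and its logarithm is $(1-o(1))\log n$. The temperature ratios $2^{4g}$ tend to infinity.

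**Step 6: part (a).** Let $m\to\infty$, with

$$g=\Big\lceil\frac{\varepsilon m\log_2m}{4(J+1)}\Big\rceil,\qquad |V|=2^{\lfloor(1-3\varepsilon)m\log_2m\rfloor}.$$

Then $r_h\sim m^\varepsilon$. The graph $X$ is connected, because its level-$h$ edges connect each fiber and the matchings connect $V$. Give it the path metric.

Add a tower $Y$ of scale $r_h$ and size $2^m|X|$. Its purpose is to carry almost all affinity at high temperatures. Its diameter is $2r_h^2|V|^{1/m}=O(m^{1-\varepsilon})$. Set all distances between $X$ and $Y$ equal to a constant that exceeds both diameters, and is so large that their total affinity is at most one for $\tau\le1$. This is a metric on $n$ points, with $\log n=O(m\log m)$. Put $\tau^\circ=1/(10\log m)$.

*Temperatures $\tau\ge\tau^\circ$.* The affinity inside $Y$ is at least $|Y|^2e^{-o(m)}$. All other affinity is at most $3|X||Y|=3\cdot2^{-m}|Y|^2$. Apply (S5) with $u=d$ on $Y$ and $u=\infty$ on the other off-diagonal pairs. By (S7), $\mathrm{opt}_\tau\le m+3\sqrt m+C$.

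*Temperatures $\tau\le\tau^\circ$.* A path in $X$ with $p\ge2$ edges and highest level $k$ has length at least $r_k+p-1$. From a given start, such paths have at most $2^k(J+1)^p$ endpoints. Passing from $\delta$ to the path metric therefore adds to each row a mass of at most

$$\sum_{k\ge1}\sum_{p\ge2}2^k(J+1)^pe^{-(r_k+p-1)/\tau}\le4(J+1)^2m^{-10}\,w(\tau). \tag{S11}$$

Apply (S5) with the $u$ of Step 3 on $X$, with $u=d$ on $Y$, and with $u=\infty$ between them. By (S7), (S9) and (S11), again $\mathrm{opt}_\tau\le m+3\sqrt m+C$. Thus $M\le(1+o(1))m$.

*The temperatures $\tau_l$.* These are at most $r_h/m<\tau^\circ$. By (S6), the affinity inside $Y$ is at most $2^{m+1}|X|$. The affinity inside $X$ is at least $2^{4g-1}e^{-m}|X|$, which dominates because $g/m\to\infty$. Together with Step 3 and (S11), this verifies the hypotheses of (S10). Hence

$$\frac1J\sum_l\ell_{\tau_l}(Z)\ge(1-12\varepsilon-o(1))(1-4\varepsilon-o(1))\,m\log m.$$

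Theorem 1 now forces $M\to\infty$. The temperature ratios are at least $m^{\varepsilon/(J+1)}$, so we may take $\gamma=\varepsilon/(2J+2)$. ∎

### S1.7 Proof of Theorem 4

Rescale so that $\mathcal M$ has volume one, and write $\tau=\tau_n$. We use Theorem 2 of García Trillos et al. (2020), together with the Borel–Cantelli lemma. Almost surely, for large $n$, the manifold has a partition into sets $O_i$ of volume $1/n$, each within distance $O((\log n/n)^{1/m})=o(\tau)$ of the $i$-th sample.

Let $v_m$ be the volume of the Euclidean unit ball, and put $w=n\,m!\,v_m\tau^m$. Replacing sums by integrals over the $O_i$ and using normal coordinates gives

$$\sum_j\mu^\tau_{ij}\sim w,\qquad m_\tau\to m,\qquad |B(i,y\tau)|\sim wy^m/m!.$$

These limits are uniform in $i$ and locally uniform in $y>0$. Also $|B(i,r)|\asymp n\min\{r,1\}^m$ for $r\ge\tau/8$, with constants depending on $\mathcal M$.

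**Upper bound.** By (1), a CKR partition at scale $\Delta\ge\tau$ separates a pair with probability at most $C_{\mathcal M}d_{ij}/\Delta$.

Given its radius $R$, separation requires that the first center in $B(i,R)\cup B(j,R)$ lie in the symmetric difference. In $\mathbb R^m$ that difference has volume at most $2v_{m-1}R^{m-1}d_{ij}$, and $v_{m-1}/v_m\le\sqrt m$. For bounded $\Delta/\tau\geq1$, the separation probability is therefore at most $C\sqrt m\,d_{ij}/\Delta+o(1)$, uniformly over pairs.

Let $y=\max\{1,2^\kappa/\tau\}$, where both the hierarchy and the pair, drawn from $P_\tau$, are random. Summing over scales gives, for $t\ge2$,

$$\Pr(y>t)\le C_{\mathcal M}/t,\qquad \limsup_n\Pr(y>t)\le Cm^{3/2}/t.$$

The integrand in (3) is at most $\log(1+yN(y\tau)/W_\tau)$. This function is at most $C_{\mathcal M}(1+\log y)$, and it converges locally uniformly to

$$\log\Big(1+\frac{y^{m+1}}{m!}\Big)\le\frac m2\log m+Cm+(m+1)\log^+\frac{y}{m^{3/2}}.$$

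The first tail bound gives uniform integrability. The second gives $\limsup_n\mathbb E\log^+(y/m^{3/2})\le C$. This proves the upper bound.

**Lower bound.** Let $\chi\in\mathbb R^m$ have density proportional to $e^{-|\chi|}$. Let $x$ be independent of $\chi$ and uniform in a set $S$ of volume at most $v_m\rho^m$. By the Riesz rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7), a ball maximizes $\Pr(x+\chi\in S)$ among sets of a given volume.

Two balls of radius $\rho$ at distance $r\le2\rho$ intersect inside a ball of radius $(\rho^2-r^2/4)^{1/2}$. Since $|\chi|$ has the Gamma law of shape $m$,

$$\Pr(x+\chi\in S)\le\mathbb Ee^{-m|\chi|^2/8\rho^2}\le\frac{8\rho^2}{m}\,\mathbb E|\chi|^{-2}=\frac{8\rho^2}{m(m-1)(m-2)}. \tag{S12}$$

Cut $\mathcal M$ into finitely many pieces with null boundaries, each having a neighborhood with a $(1+1/m)$-bi-Lipschitz chart. Pairs from different pieces have $P_\tau$-mass $o(1)$. The charts change volumes by a factor of at most $e$.

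Let $S$ now be a set of samples in one piece, with $|S|\le w\rho^m/m!$. Apply (S12) to the image of $\bigcup_{i\in S}O_i$, in units of $(1+1/m)\tau$. For large $n$, uniformly in $S$, this yields

$$\sum_{i,j\in S}\mu^\tau_{ij}\le C\rho^2m^{-3}\,w|S|.$$

Take $\rho=tm^{3/2}$ with fixed $0<t<1$. The estimate applies to all cells of size at most $w(t\sqrt m)^m$, after intersecting them with the pieces. If $\|\mathcal P\|\le t^{m+2}m^{m/2}W_\tau$, the larger cells contain at most $(t^2+o(1))n$ points. Such a partition therefore keeps together $P_\tau$-mass at most $Ct^2+o(1)$. By Proposition 1(c), uniformly over pictures,

$$P_\tau\big(\Pi_{ij}/W_\tau\le t^{m+2}m^{m/2}/9\big)\le Ct^2+o(1).$$

Put $s_0=\frac m2\log m-\log9$. If $s_0\le0$, the lower bound is trivial. Otherwise Proposition 1(b) and Fatou's lemma give

$$\liminf_n\mathrm{opt}_{\tau_n}\ge\int_0^{s_0}\big(1-Ce^{-2(s_0-s)/(m+2)}\big)\,ds-C\ge\frac m2\log m-Cm.$$

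∎
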